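# Faster Divide-and-Conquer Algorithms for 3-Partitions of Submodular Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a submodular function $f$ on an $n$-element set $V$, the submodular system 3-partition problem asks for a partition of $V$ into non-empty sets $V_1,V_2,V_3$ minimizing $f(V_1)+f(V_2)+f(V_3)$. Okumoto, Fukunaga and Nagamochi solved it with $O(n^3)$ computations of minimum $(s,t)$-partitions. We give a deterministic algorithm with $O(n^2)$ such computations. We also give a Monte Carlo algorithm whose cost is that of $O(n\log^3 n)$ such computations, assuming that the cost of one computation grows at least linearly. With known algorithms for submodular function minimization, this yields a randomized polynomial-time algorithm making $\tilde O(n^3\log M)$ oracle calls when the values of $f$ are integers in $[-M,M]$. We show that $\Omega(n^2)$ calls are necessary. The algorithms also apply to hypergraph 3-cuts and to 4-partitions of symmetric submodular systems.

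## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$, and the pair $(V,f)$ is then a *submodular system*. The system is *symmetric* if complementary sets have equal values. A *$k$-partition* $P=[V_1,\dots,V_k]$ consists of $k$ disjoint non-empty sets covering $V$, and its value is $f(P)=\sum_i f(V_i)$. In the *submodular system $k$-partition problem*, we are given an oracle for $f$ and seek a $k$-partition of minimum value.

The main examples come from cuts. In a hypergraph with non-negative weights, let $-f(X)$ be the total weight of the hyperedges contained in $X$. Then $f$ is submodular, and $f(P)-f(V)$ is the weight of the hyperedges cut by $P$. Thus the graph and hypergraph $k$-cut problems are special cases.

These special cases have been studied extensively. Goldschmidt and Hochbaum [5] solved the graph problem in polynomial time for fixed $k$; see Gupta, Harris, Lee and Li [7] and Vaughn [18] for much faster algorithms. For hypergraphs, Xiao [20] handled $k=3$ with $O(n^3)$ maximum flow computations. Fox, Panigrahi and Zhang [4] obtained a randomized $\tilde O(mn^{2k-2})$-time algorithm, where $m$ is the number of hyperedges. Chandrasekaran and Chekuri [2] obtained a deterministic algorithm with $n^{O(k)}$ minimum cut computations.

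For general submodular systems, Queyranne's algorithm [17] solves the case $k=2$. Okumoto, Fukunaga and Nagamochi [16] extended Xiao's method and solved $k=3$ with $O(n^3)$ computations of minimum $(s,t)$-partitions, each of which is a submodular function minimization. Polynomial-time algorithms were later found for $k=4$ by Hirayama, Liu, Makino, Shi and Xu [8], and for $k=5$ by Liu, Shi and Xu [13]. To our knowledge, the bound of [16] for $k=3$ has not been improved.

We improve that bound by a factor of $n$ deterministically, and by a factor of $n^2/\log^3 n$ with error probability at most $1/n$. Table 1 shows the results. There $T(n)$ bounds the cost of one minimum $(s,t)$-partition computation, and we assume that $T(n)/n$ is non-decreasing. For integer values of polynomial size, the resulting number of oracle calls falls from $\tilde O(n^5)$ to $\tilde O(n^3)$, against a lower bound of $\Omega(n^2)$. We obtain no new bound for general systems with $k\ge4$.

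**Table 1:** Cost of computing a minimum 3-partition of a submodular system

| Algorithm | Type | Cost |
|---|---|---|
| Okumoto et al. [16] | deterministic | $O(n^3\,T(n))$ |
| Theorem 3 | deterministic | $O(n^2\,T(n))$ |
| Theorem 4 | Monte Carlo | $O(n\log^3 n\;T(n))$ |

The algorithm of [16, 20] finds a minimum 2-partition with at least two vertices on each side, and recurses after shrinking either side. One such step takes $O(n^2)$ computations and may remove only one vertex. We keep their uncrossing inequality and their two-way recursion, but let one collection of cuts serve for a linear number of steps. This rests on two facts.

- A single set $S$, fixed in advance, certifies that all these steps are safe (Theorem 2).
- Without knowing $S$, we can keep supplying cuts that are no more expensive than $S$ and whose smaller side has not yet been shrunk (Lemmas 5 and 6).

The randomized algorithm computes many cuts at once by the isolating cut technique of Li and Panigrahi [12] and Abboud, Krauthgamer and Trabelsi [1]. This technique was extended to symmetric submodular functions by Chekuri and Quanrud [3] and by Mukhopadhyay and Nanongkai [14].

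Section 2 fixes notation and recalls isolating cuts. Section 3 proves the structural theorem, and Section 4 presents the two algorithms. Section 5 treats oracle calls, hypergraph 3-cuts and symmetric 4-partitions.

## 2 Preliminaries

### 2.1 Notations

Elements of $V$ are *vertices*, members of a partition are its *components*, and a *pair* is a set of two vertices. We write $\overline X=V\setminus X$. A *cut* is a non-empty proper subset $X$ of $V$, and $X,\overline X$ are its *sides*. A cut $X$ is *small* if $|X|\le n/2$. Its *value* is
$$g(X)=f(X)+f(\overline X).$$
The function $g$ is symmetric and submodular. A cut *splits* a set if both sides meet that set. It *crosses* a partition if neither side is contained in a component.

*Shrinking* a set replaces it with one vertex, which stands for the whole set whenever $f$ is evaluated. Partitions of the new system are identified with the corresponding partitions of $V$. A partition *survives* the shrinking of disjoint sets if each of these sets lies in one of its components. The *subsystem* on $U\subseteq V$ is obtained by restricting $f$ to subsets of $U$. Both operations preserve submodularity.

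For disjoint non-empty sets $A$ and $B$, an *$(A,B)$-cut* is a set $X$ with $A\subseteq X\subseteq\overline B$. A *minimum $(s,t)$-partition* is a 2-partition of minimum value separating vertices $s$ and $t$. After shrinking $A$ and $B$, one such computation gives a minimum $(A,B)$-cut.

Cost may be measured either by oracle calls or by running time with unit-time oracle calls. Let $T(m)\ge m$ bound the cost of a minimum $(s,t)$-partition computation in any system with at most $m$ vertices derived from the input by the two operations above. Throughout, $T(m)/m$ is assumed to be non-decreasing. The notation $\tilde O$ hides factors polylogarithmic in $n$.

### 2.2 Isolating cuts

The next two lemmas are known [1, 3, 12, 14]. We include their short proofs.

**Lemma 1.** *Let $A_1,\dots,A_q$ be disjoint non-empty sets, where $q\ge2$. Minimum $(A_i,\bigcup_{j\ne i}A_j)$-cuts for all $i$ can be computed at total cost $O(T(n)\log q)$. The computed cuts are pairwise disjoint.*

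*Proof.* Label $A_i$ with the binary expansion of $i-1$, using $\lceil\log_2q\rceil$ bits. For each bit, compute a minimum cut separating the sets whose bit is 0 from those whose bit is 1. Let $W_i$ be the intersection of the sides of these cuts that contain $A_i$. The sets $W_i$ are pairwise disjoint.

Let $C$ be one of the sides containing $A_i$, and let $X$ be an $(A_i,\bigcup_{j\ne i}A_j)$-cut. The cut $X\cup C$ separates the same sets as $C$, so $g(X\cup C)\ge g(C)$. Submodularity gives $g(X\cap C)\le g(X)$. Hence some minimum cut for $A_i$ lies in $W_i$, and we find one after shrinking $\overline{W_i}$. These last computations cost at most
$$\sum_iT(|W_i|+1)\le\frac{T(n)}{n}\sum_i(|W_i|+1)\le2T(n).\qquad\square$$

**Lemma 2.** *A minimum 2-partition can be found with $n-1$ minimum $(s,t)$-partition computations. For $0<\varepsilon\le1/2$, it can also be found with probability at least $1-\varepsilon$ at cost $O(T(n)\log^2n\,\log(1/\varepsilon))$.*

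*Proof.* For the first statement, fix $s$ and try every $t$.

For the second, take each power of two $q$ with $2\le q\le n$, and apply Lemma 1 to $q$ distinct random vertices. Let $S$ be a small cut of minimum value, and put $s=|S|$. Consider the largest $q\le n/s$. Since $n-q+1>q(s-1)$, exactly one chosen vertex lies in $S$ with probability
$$\frac{qs}{n}\prod_{i=0}^{q-2}\Bigl(1-\frac{s-1}{n-1-i}\Bigr)\ge\frac12\Bigl(1-\frac1q\Bigr)^{q-1}\ge\frac1{2e}.$$
The cut computed for that vertex then has value at most $g(S)$. Repeat $O(\log(1/\varepsilon))$ times and keep the best cut. $\square$

## 3 Basic property of 3-partitions

We start from the uncrossing inequality of Okumoto, Fukunaga and Nagamochi [16, inequality (3)], which originates in [20].

**Theorem 1** ([16])**.** *Let $P=[V_1,V_2,V_3]$ be a 3-partition, and let $X$ meet $V_1$ and contain neither $V_2$ nor $V_3$. Then $P'=[V_1\cup X,\ V_2\setminus X,\ V_3\setminus X]$ is a 3-partition, and*
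$$f(P')+g(V_1\cap X)\le f(P)+g(X).\tag{1}$$

*Proof.* The three sets of $P'$ are disjoint and non-empty, and they cover $V$. Add the inequalities
$$\begin{aligned}
f(V_1)+f(X)&\ge f(V_1\cup X)+f(V_1\cap X),\\
f(V_2)+f(\overline X)&\ge f(V_2\setminus X)+f(V_2\cup\overline X),\\
f(V_3)+f(V_2\cup\overline X)&\ge f(V_3\setminus X)+f(V_2\cup V_3\cup\overline X),
\end{aligned}$$
and use $V_2\cup V_3\cup\overline X=\overline{V_1\cap X}$. $\square$

The next theorem provides the set $S$ mentioned in the introduction. Condition (ii) says that all cuts no more expensive than $S$ are safe to use. Condition (i) will ensure that such cuts remain available for many steps. Choosing an optimum with a maximal component is a device used in [2, 5].

**Theorem 2.** *Every submodular system with $n\ge3$ has a minimum 3-partition $P$ and a small cut $S$ with the following properties.*

(i) *$S$ is a component of $P$, or $S$ meets at least two components of $P$, or $|S|\ge n/6$.*

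(ii) *If a cut $X$ crosses $P$ and $g(X)\le g(S)$, then a side of $X$ is a component of some minimum 3-partition.*

*Proof.* Choose a minimum 3-partition $P=[V_1,V_2,V_3]$ whose largest component is as large as possible, and let $V_1$ be that component. Put $\beta=\min_i g(V_i)$. Call a cut *full* if it splits all three components of $P$.

We first show that the conclusion of (ii) holds for every cut $X$ that crosses $P$, is not full, and has $g(X)\le\beta$. Some component $V_i$ lies in one side of $X$, and by symmetry we may assume $V_i\subseteq X$. Since $X$ crosses $P$, the side $\overline X$ meets both other components. Apply Theorem 1 with $V_i$ in the role of $V_1$. We obtain a 3-partition with component $X$ whose value is at most $f(P)+g(X)-g(V_i)\le f(P)$, as required.

Next we find a cut $K$ with three properties:

- $K$ is a component of $P$, or a subset of a component with $|K|\ge n/6$;
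- $g(K)\le\beta$;
- every full cut has value greater than $g(K)$.

If no full cut has value at most $\beta$, let $K$ be a component of value $\beta$.

Otherwise let $Z$ be a full cut of minimum value, so that $g(Z)\le\beta$. After replacing $Z$ with $\overline Z$ if necessary, the set $K=V_1\cap Z$ satisfies $|K|\ge|V_1|/2\ge n/6$. The 3-partition $[V_1\cup Z,\ V_2\setminus Z,\ V_3\setminus Z]$ has a component larger than $V_1$, so it is not minimum. Inequality (1) now gives $g(K)<g(Z)$, and $K$ has the three properties.

Let $S=K$ if $K$ is small, and $S=\overline K$ otherwise. In the latter case $S$ contains two components, so (i) holds in both cases. A cut with $g(X)\le g(S)=g(K)$ is not full and has value at most $\beta$. This proves (ii). $\square$

## 4 Exact algorithms for the submodular system 3-partition problem

### 4.1 Divide and conquer

Within one recursive call, we do not shrink the system after each step. Instead we record the intended shrinkings in a partition $\Pi$ of $V$, whose members we call *blocks*. All cuts and cardinalities in that call refer to its own ground set $V$.

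We call $\Pi$ *fine* if $n-|\Pi|<n/16$. A set is *active* if it meets at least two blocks.

A *selector* is a procedure that, after preprocessing, answers queries of the following form: given a fine partition $\Pi$, return an active small cut $X$. For a small cut $S$, an answer is *good for $S$* if $S$ is not active or $g(X)\le g(S)$. Sections 4.2 and 4.3 construct selectors.

To *test* a cut $X$ with $|\overline X|\ge2$, we compute a minimum 2-partition $[Y,Z]$ of the subsystem on $\overline X$ by Lemma 2, and record $[X,Y,Z]$. If $X$ is a component of a minimum 3-partition and this computation succeeds, the recorded partition is minimum. If $|\overline X|<2$, the test does nothing.

**Algorithm FAST3PT$(V,f)$**

**Input:** A submodular system $(V,f)$ with $n\ge3$

**Output:** A 3-partition of $(V,f)$

**Step 1:** If $n<32$, return a minimum 3-partition found by exhaustive search.

**Step 2:** Test every singleton. Let $\Pi$ be the partition into singletons, and run the preprocessing of the selector.

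**Step 3:** While $\Pi$ is fine, do the following.

- (a) Obtain an active small cut $X$ from the selector. Test $X$ and $\overline X$.
- (b) If at least two blocks are contained in $X$, form a system by shrinking each of these blocks to a vertex and all remaining vertices to one further vertex. Call FAST3PT on this system and record its output.
- (c) Merge all blocks meeting $X$ into one block, and test the new block.

**Step 4:** Call FAST3PT on the system obtained by shrinking every block, and record its output. Return the best recorded partition.

Step 3(b) covers the possibility that $\overline X$ lies in a component of the optimum. Step 3(c) covers the possibility that $X$ does.

**Lemma 3.** *Consider a call with $n\ge32$, and let $P$ and $S$ be as in Theorem 2. Suppose that all answers of the selector in this call are good for $S$. Then either the call tests a component of a minimum 3-partition, or $P$ survives in the system of one of its recursive calls.*

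*Proof.* Suppose that neither conclusion holds. We show by induction that every block always lies in a component of $P$. This is true initially. Assume it is true at the start of an iteration of Step 3.

We check that $S$ is active, using Theorem 2(i).

- If $S$ is a component of $P$, then it is a union of blocks. It is not a single block, because every block has been tested.
- If $S$ meets two components, then it meets two blocks.
- If $|S|\ge n/6$, then $S$ is larger than every block. Indeed, a block has at most $n-|\Pi|+1<n/16+1<n/6$ vertices.

Therefore the selected cut satisfies $g(X)\le g(S)$. Both its sides are tested, so Theorem 2(ii) shows that $X$ does not cross $P$.

Suppose that $\overline X$ lies in a component of $P$. Then so does every block meeting $\overline X$, and the other two components are unions of blocks contained in $X$. Hence Step 3(b) makes a call in which $P$ survives, contrary to our assumption. It follows that $X$ lies in a component of $P$, and so does the block created in Step 3(c). This completes the induction.

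Consequently $P$ survives in Step 4, a contradiction. $\square$

**Lemma 4.** *On an input with $n$ vertices, each call at recursion depth $j$ has between $3$ and $(15/16)^jn$ vertices. The calls at depth $j$ have at most $3n$ vertices in total. A call with $m$ vertices makes at most $m$ selector queries and $4m$ tests.*

*Proof.* Consider a call with $m\ge32$ vertices. Each iteration decreases $|\Pi|$, because the selected cut is active. This proves the last statement.

Let $m_1,m_2,\dots$ be the sizes of its recursive calls. A call in Step 3(b) has $m_i=b+1$ vertices, where $b\ge2$ is the number of blocks contained in $X$. Thus $3\le m_i\le m/2+1\le15m/16$. The subsequent merge decreases $|\Pi|$ by at least $b-1=m_i-2$.

The call in Step 4 has $|\Pi|\le15m/16$ vertices. It has more than $7m/16\ge3$ vertices, since $\Pi$ was fine before the last merge and that merge involved at most $m/2$ blocks. Adding the decreases of $|\Pi|$, we obtain
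$$\sum_i(m_i-2)\le m-2.$$
By induction, the sum of $m-2$ over the calls at any fixed depth is at most $n-2$. Finally, $m\le3(m-2)$ for $m\ge3$. $\square$

### 4.2 Deterministic algorithm

A minimum cut between an active pair inside $S$ and a set outside $S$ has value at most $g(S)$. However, its small side may be the one that avoids the pair, and that side need not be active. Both selectors are designed around this difficulty.

For disjoint pairs $A$ and $B$, let $c(A,B)$ denote a small side of a computed minimum $(A,B)$-cut. It contains $A$ or $B$.

**Lemma 5.** *For $n\ge32$, there is a deterministic selector whose answers are good for every small cut. It uses $O(n^2)$ minimum $(s,t)$-partition computations in preprocessing and none afterwards.*

*Proof.* Fix $\lfloor n/3\rfloor$ disjoint triples of vertices. Let $\mathcal R$ be the family of all pairs contained in one of these triples, so that $|\mathcal R|\le n$. We claim:

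$(*)$ For every fine $\Pi$ and every small cut $Y$, some active pair in $\mathcal R$ is disjoint from $Y$.

At most $n/4$ triples have two or more vertices in $Y$. Hence $\mathcal R$ contains at least $(n-2)/3-n/4\ge n/16$ pairwise disjoint pairs avoiding $Y$. Among pairwise disjoint pairs, at most $n-|\Pi|<n/16$ are inactive. This proves $(*)$.

The preprocessing stores three families of small cuts.

1. Store $c(R,R')$ for all disjoint $R,R'\in\mathcal R$. For $R\in\mathcal R$, let $b(R)$ be the least value of a cut of this first family containing $R$, with $b(R)=\infty$ if there is none. Choose $R_0\in\mathcal R$ maximizing $b$.
2. Store $c(A,R_0)$ for every pair $A$ disjoint from $R_0$.
3. Store $c(A,R)$ for every pair $A$ meeting $R_0$ and every $R\in\mathcal R$ disjoint from $A$.

Each family takes $O(n^2)$ computations. A query is answered with an active stored cut of least value.

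Let $\Pi$ be fine and let $S$ be an active small cut. Such an $S$ exists, since any active pair is one. It suffices to find an active stored cut of value at most $g(S)$.

Suppose first that $S$ contains a vertex $x\in R_0$. Choose $v\in S$ in a different block from $x$. By $(*)$, choose an active $R\in\mathcal R$ avoiding $S$. Then $c(\{x,v\},R)$ is stored and has value at most $g(S)$. It is active because it contains one of two active pairs.

Suppose next that $S\cap R_0=\emptyset$. Choose an active pair $A\subseteq S$, and let $Y=c(A,R_0)$. Then $g(Y)\le g(S)$, and we are done if $A\subseteq Y$.

Otherwise $R_0\subseteq Y$. By $(*)$, choose an active $R\in\mathcal R$ avoiding $Y$, and let $Y'=c(R_0,R)$. Then $g(Y')\le g(Y)$, and we are done if $R\subseteq Y'$.

In the remaining case $R_0\subseteq Y'$, and the choice of $R_0$ gives
$$b(R)\le b(R_0)\le g(Y')\le g(S).$$
So some stored cut of value at most $g(S)$ contains the active pair $R$. $\square$

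**Theorem 3.** *A minimum 3-partition of a submodular system can be found deterministically with $O(n^2)$ minimum $(s,t)$-partition computations, at total cost $O(n^2T(n))$.*

*Proof.* Run FAST3PT with the selector of Lemma 5 and with deterministic tests. If a minimum 3-partition survives a shrinking, the shrunk system has the same optimal value. Correctness therefore follows from Lemma 3 by induction on $n$.

A call with $m$ vertices performs $O(m^2)$ computations outside its recursive calls. By Lemma 4, the total is
$$O\Bigl(\sum_{j\ge0}3n\cdot(15/16)^jn\Bigr)=O(n^2).$$

For the running time, keep the stored cuts in a heap ordered by value. An inactive cut never becomes active again, so it is discarded when it reaches the top. The bookkeeping in a call then takes $O(m^3)=O(m^2T(m))$ time. $\square$

### 4.3 Randomized algorithm

To save another factor of nearly $n$, we process many random pairs together by Lemma 1. The cut computed for a pair is useless if it is not small. But in that case its complement is a cheap small cut containing a random set. If such cuts are common, we can find one directly at each query.

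Let $n\ge32$ and $0<\varepsilon\le1/2$. A *width* is a power of two $r$ with $2\le r\le n/16$. The selector works as follows.

**Preprocessing.** For each width $r$, perform $\lceil800\,n\ln(2n/\varepsilon)\rceil$ independent *rounds*. In a round, choose a uniformly random $r$-set $R$, and then uniformly random disjoint pairs $A_1,\dots,A_r$ in $\overline R$. Apply Lemma 1 to $A_1,\dots,A_r,R$. Store those cuts computed for $A_1,\dots,A_r$ that are small.

**Query.** For each width $r$, perform $\lceil60\ln(n/\varepsilon)\rceil$ new independent *attempts*. In an attempt, choose a uniformly random $r$-set $R$ and a uniformly random pair $A\subseteq\overline R$. Store a small side of a minimum $(R,A)$-cut. After all attempts, return an active stored cut of least value, or any active pair if no stored cut is active.

**Lemma 6.** *Fix a small cut $S$. With probability at least $1-\varepsilon$, the first $n$ answers of this selector are all good for $S$, even if the queries depend on earlier random choices. The preprocessing and $n$ queries cost $O(nT(n)\log^2n\,\log(n/\varepsilon))$.*

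*Proof.* There are $O(\log n)$ widths, and hence $O(n\log n\log(n/\varepsilon))$ rounds and attempts in total. Each costs $O(T(n)\log n)$. This proves the cost bound.

Put $s=|S|$. A singleton is never active, so assume $s\ge2$. Let $r$ be the largest power of two not exceeding $\max\{2,\,n/(8s)\}$. Then $r$ is a width, and
$$r>\frac{n}{16s},\qquad\text{and}\qquad rs\le\frac n8\ \text{ if } r\ge4.\tag{2}$$
We consider only rounds and attempts of this width.

We use two counting facts.

- (F1) If a subset contains at least half of an $m$-element set, where $m\ge6$, then it contains at least a fraction $\frac{m-2}{4(m-1)}\ge\frac15$ of the pairs of that set.
- (F2) If $\Pi$ is fine, at most a fraction $1/100$ of the pairs of $V$ are inactive. Indeed, there are at most $\binom{n-|\Pi|+1}{2}$ inactive pairs, so their fraction is at most $\frac{n+16}{256(n-1)}<\frac1{100}$.

Call an $r$-set *covered* if it is contained in a small cut of value at most $g(S)$. Let $p$ be the probability that a uniformly random $r$-set is covered. This number depends only on the system and on $S$.

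*Case 1: $p\ge1/10$.* Fix a query $\Pi$, and consider one of its attempts. A random pair in a random $r$-set is uniformly distributed, so by (F2) the set $R$ is inactive with probability at most $1/100$. Thus $R$ is both covered and active with probability at least $9/100$.

Given such an $R$, fix a small cut $Y\supseteq R$ with $g(Y)\le g(S)$. By (F1) and (F2), at least $\frac{19}{100}\binom n2$ pairs are active and avoid $Y$. All of them lie in $\overline R$, so $A$ is one of them with probability at least $19/100$.

When both events occur, the cut stored in this attempt has value at most $g(Y)$. It contains $R$ or $A$, so it is active. The probability of this is at least $\frac9{100}\cdot\frac{19}{100}>\frac1{60}$. Hence, conditioned on the past, the answer fails to be good with probability at most $\varepsilon/n$. A union bound over the queries finishes this case.

*Case 2: $p<1/10$.* Say that a round *hits* a pair $B\subseteq S$ if

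- $R$ avoids $S$ and is not covered,
- $B$ is one of $A_1,\dots,A_r$, and
- the other $r-1$ pairs avoid $S$.

In such a round, $S$ is a feasible cut for $B$ in Lemma 1. The cut $X\supseteq B$ computed for $B$ therefore has $g(X)\le g(S)$. It is small, since otherwise $\overline X$ would show that $R$ is covered. Thus every pair that is hit lies in a stored cut of value at most $g(S)$.

We now bound the probability that a round hits a given $B$. The set $R$ avoids $S$ with probability at least $1/5$. For $r=2$ this follows from (F1), and for $r\ge4$ the probability is at least $1-rs/n\ge7/8$. So the first condition holds with probability at least $1/10$.

Given such an $R$, the second condition holds with probability
$$\frac{r}{\binom{n-r}2}\ge\frac{2r}{n^2}>\frac1{8ns}.$$

Given the first two conditions, the third holds with probability at least $1/5$. For $r=2$, the other pair is chosen among $n-4$ vertices, of which $n-2-s\ge(n-4)/2$ lie outside $S$, and (F1) applies. For $r\ge4$, the third condition fails with probability at most $2rs/(n-r-2)\le1/2$, by (2).

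Thus a round hits $B$ with probability at least $1/(400ns)$. These events are disjoint for different pairs $B$.

Let $Z\subseteq S$ have $j$ vertices, where $1\le j\le s/2$. At least $js/2$ pairs join $Z$ and $S\setminus Z$, so a round hits one of them with probability at least $j/(800n)$. The probability that, for some $Z$, no round hits such a pair is at most
$$\sum_{j\ge1}n^j\Bigl(\frac{\varepsilon}{2n}\Bigr)^j\le\varepsilon.$$

Outside this event, every division of $S$ into two non-empty sets is joined by a pair that was hit. Now let $\Pi$ be any partition for which $S$ is active. Divide $S$ into its non-empty intersection with one block and the rest. A hit pair joining these two sets is active, and it lies in a stored cut of value at most $g(S)$. Hence all answers are good for $S$. $\square$

**Theorem 4.** *Assume that $T(m)/m$ is non-decreasing. A minimum 3-partition of a submodular system can be found with probability at least $1-1/n$ at cost $O(n\log^3n\;T(n))$.*

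*Proof.* Run FAST3PT with the selector of Lemma 6 and with randomized tests. Use $\varepsilon=n^{-3}$ in every call, where $n$ is the size of the original input.

We show by induction on $m$ that a call with $m$ vertices fails with probability at most $2m\varepsilon$. This is clear for $m<32$. For larger $m$, fix $P$ and $S$ from Theorem 2 before the call makes any random choice. By Lemma 6, all answers of the selector are good for $S$, except with probability $\varepsilon$.

The blocks, the tested sets and the systems passed to recursive calls are determined by these answers alone. Condition on answers that are good for $S$. By Lemma 3, there is a test or a recursive call whose success yields a minimum 3-partition. It uses independent randomness, and fails with probability at most $2(m-1)\varepsilon$. This completes the induction. The whole algorithm therefore fails with probability at most $2/n^2\le1/n$.

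By Lemmas 2, 4 and 6, a call with $m$ vertices costs $O(mT(m)\log^3n)$ outside its recursive calls. This includes the bookkeeping described in Theorem 3, because the cuts stored in one round are disjoint. At depth $j$ we have $T(m)\le(m/n)T(n)\le(15/16)^jT(n)$. By Lemma 4, the total cost is
$$O\Bigl(\sum_{j\ge0}3n\,(15/16)^j\,T(n)\log^3n\Bigr)=O(n\log^3n\;T(n)).\qquad\square$$

## 5 Oracle calls and special cases

### 5.1 Number of oracle calls

Lee, Sidford and Wong [11] minimize a submodular function with integer values in $[-M,M]$ in randomized polynomial time with $\tilde O(n^2\log M)$ oracle calls. Jiang [9] minimizes any real-valued submodular function with $O(n^2\log n)$ oracle calls and exponential additional computation. Substituting these algorithms into Theorem 4 gives the following.

**Corollary 1.** *If $f$ has integer values in $[-M,M]$, where $M\ge2$, then a minimum 3-partition can be found with high probability in polynomial time with $\tilde O(n^3\log M)$ oracle calls. If running time is unrestricted, $O(n^3\log^4n)$ oracle calls suffice with high probability for every real-valued submodular $f$.* $\square$

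A quadratic lower bound follows from the standard device of hiding a perturbation at a single set.

**Theorem 5.** *For $n\ge4$, every algorithm that finds a minimum 3-partition with probability at least $2/3$ makes at least $\frac23\binom n2-1$ oracle calls in the worst case. This holds even for non-negative integer values at most $n^2$.*

*Proof.* Let $f_0(X)=|X|(n-|X|)$. For a pair $A$, obtain $f_A$ by decreasing $f_0$ by one at the set $\overline A$. The submodular inequality for $f_0$ has slack $2|X\setminus Y||Y\setminus X|$, which is at least 2 when $X$ and $Y$ are incomparable. Hence $f_A$ is submodular, and it is non-negative.

The minimum 3-partitions for $f_0$ are those with two singletons. Therefore $[\{u\},\{v\},V\setminus\{u,v\}]$ is the unique minimum for $f_{\{u,v\}}$.

Consider a deterministic algorithm with $q$ oracle calls. For all but at most $q$ pairs $A$, it behaves on $f_A$ as it does on $f_0$. It is thus correct for at most $q+1$ pairs. Choosing $A$ uniformly and averaging over the random choices of an algorithm proves the bound. $\square$

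### 5.2 Hypergraph 3-cut problem

**Corollary 2.** *Let $(V,E)$ be a hypergraph with non-negative weights, and let $p=\sum_{e\in E}|e|$. A minimum 3-cut can be found with probability at least $1-1/n$ using $O(n\log^4n)$ maximum flow computations in networks of size $O(n+p)$. Deterministically, $O(n^2)$ such computations suffice.*

*Proof.* Use the function $f$ from Section 1. In every derived system, $g$ is a hypergraph cut function plus a constant. A minimum $(s,t)$-partition is therefore given by one maximum flow in a network of linear size [10]. The deterministic bound follows from Theorem 3.

In Lemma 1, the instances for the disjoint sets $W_i$ have total size $O(n+p)$, since a hyperedge $e$ contributes at most $2|e\cap W_i|$ to the $i$-th instance. They can be solved by one flow computation after identifying their sources and identifying their sinks. A call with $m$ vertices thus uses $O(m\log^3n)$ flow computations. Now sum over the $O(\log n)$ depths by Lemma 4. $\square$

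### 5.3 Symmetric 4-partition problem

The symmetric case of $k=4$ was shown to be polynomial by Guiñez and Queyranne [6]. We reduce it to $O(n)$ instances of the 3-partition problem, using the crossing-cut argument that Nagamochi and Ibaraki [15] applied to graphs.

**Corollary 3.** *A minimum 4-partition of a symmetric submodular system with $n\ge4$ can be found deterministically at cost $O(n^3T(n))$. It can also be found with probability at least $1-1/n$ at cost $O(n^2\log^3n\;T(n))$.*

*Proof.* The method of Vazirani and Yannakakis [19] lists 2-partitions in non-decreasing order of value, with $O(n)$ minimum $(s,t)$-partition computations per output (see also [16, Section 4]). List the first $2n-2$.

For each listed component $X$ with $|\overline X|\ge3$, compute a minimum 3-partition of the subsystem on $\overline X$ by Theorem 3 or 4, and add $X$ to it. This finds an optimum if some listed set is a component of a minimum 4-partition.

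Otherwise, let $P$ be a minimum 4-partition. Its cheapest component is not listed, so by symmetry every listed set $X$ has $f(X)\le f(P)/4$. A cross-free family has at most $2n-3$ different 2-partitions. Hence there are listed sets $X,Y$ for which all four sets $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $\overline{X\cup Y}$ are non-empty. By submodularity and symmetry, these sets form a 4-partition of value at most $2f(X)+2f(Y)\le f(P)$. We include one such partition among the candidates and return the best. $\square$

## 6 Concluding remarks

We have reduced the cost of finding a minimum 3-partition of a submodular system from $O(n^3T(n))$ to $O(n^2T(n))$ deterministically, and to $O(n\log^3n\;T(n))$ with randomization. The gain comes from sharing the search for safe cuts among a linear number of shrinking steps.

Our upper and lower bounds on oracle calls still differ by a factor of about $n$. Closing this gap by our method would require both a faster selector and a way to perform the $O(n)$ tests together. We also do not know whether Theorem 4 can be derandomized, or whether the same sharing can speed up the algorithms of [8, 13] for $k=4$ and $k=5$.
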